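# The perturbation resilience threshold of the facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much perturbation resilience is needed to solve the metric uncapacitated facility location problem exactly. Let $\gamma_0=1.5213\ldots$ be the real root of $\gamma^3=\gamma+2$.

For every fixed $\gamma>\gamma_0$, a randomized polynomial-time algorithm finds the optimal solution of every $\gamma$-perturbation resilient instance. For $\gamma<\gamma_0$, no such algorithm exists unless NP has randomized quasi-polynomial-time algorithms.

## 1. Introduction

Perturbation resilience [3,4] formalizes the intuition that an optimum should be easy to find if it is insensitive to the precise costs. Manthey and Tijink [15] brought this notion to the facility location problem (FLP). They proved that a simple local search heuristic has no non-global local minima on 3-perturbation resilient instances, and that the factor 3 is tight for this heuristic.

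Their result leaves open how much resilience the problem itself requires, when any efficient algorithm is allowed. We answer this question.

### 1.1. Facility location problem

An instance $(F,D,f,c)$ consists of locations $F$, customers $D\ne\emptyset$, rational facility costs $f_i\ge0$, and rational service costs $c_{ij}\geq 0$ with $c_{ij}\le c_{i'j}+c_{i'j'}+c_{ij'}$. A solution $(X,\sigma)$ opens a nonempty set $X\subseteq F$ and assigns the customers by $\sigma:D\to X$. It costs $\sum_{i\in X}f_i+\sum_jc_{\sigma(j)j}$.

We call the members of $E=F\cup(F\times D)$ *elements*. We identify a solution with the set $Z\subseteq E$ of elements that it pays for, and write $c(S)$ for the cost of $S\subseteq E$. The *fractional solutions* are the points of
$$P=\Big\{(x,y): 0\le x_{ij}\le y_i\le1,\ \sum_ix_{ij}=1\Big\}.$$

Guha and Khuller [9] showed that the FLP is hard to approximate within a factor below $1.463\ldots$. This factor has recently been attained [10,17].

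### 1.2. Perturbation resilience

We use the definition of Manthey and Tijink.

**Definition 1.** A *$\gamma$-perturbation* multiplies the cost of each element by its own factor from $[1,\gamma]$. The result need not be metric. An instance is *$\gamma$-perturbation resilient* if one solution $Z^\star=(X^\star,\sigma^\star)$ is the unique optimum of all its $\gamma$-perturbations.

The perturbation least favorable to $Z^\star$ multiplies exactly the elements of $Z^\star$ by $\gamma$. Hence, resilience is equivalent to
$$c(Z\setminus Z^\star)>\gamma\,c(Z^\star\setminus Z)\quad\text{for all solutions }Z\ne Z^\star. \tag{1}$$

If the centers are chosen among the points to be clustered, a factor of 2 suffices for center-based objectives, including facility location [2]. For the general FLP, the best published bound that we know is the factor 3 of [15]. On the negative side, resilient $k$-means is hard for some factor slightly above 1 [8,18].

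### 1.3. Our contribution

Let $\gamma_0=1.5213\ldots$ be the real root of $\gamma^3=\gamma+2$.

**Theorem 2.** *Let $\gamma>\gamma_0$. A randomized algorithm finds the optimal solution of every $\gamma$-perturbation resilient instance of the FLP with probability at least $2/3$. Its running time is polynomial in the input size and $1/(\gamma-\gamma_0)$.*

**Theorem 3.** *Let $1\le\gamma<\gamma_0$. Unless $\mathrm{NP}\subseteq\mathrm{RTime}(2^{\mathrm{polylog}\,n})$, no randomized quasi-polynomial-time algorithm finds the optimal solution of every $\gamma$-perturbation resilient instance of the FLP with probability at least $2/3$.*

We do not settle the single value $\gamma=\gamma_0$.

The constant has the following origin. Suppose that a facility serves customers at distance 1 and costs $A$ per customer in total. Each customer has alternatives at distance just above $\gamma$, and everything else is at distance $2+\gamma$. Closing the facility is resiliently right if all its customers have an open alternative and $A>\gamma^2$. Keeping it is resiliently right if almost none of them does and $\gamma A<2+\gamma$. Both conditions can hold exactly if $\gamma<\gamma_0$.

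A standard way to solve resilient instances is to round fractional solutions in order to prove that a relaxation is integral [14]. We use rounding differently. Every set of facilities yields a linear inequality that the unknown optimum satisfies. We round any fractional solution to a set whose inequality, in expectation, points towards the optimum. This resembles the Minty condition for variational inequalities [1].

The last step of our rounding, and the form of its potential function, come from Byrka et al. [5]. We put a sampling step in front of it, which is related to cost scaling and augmentation [13]. The hardness proof uses the sum-check encoding [12], the manifold-versus-point construction [7,16], and sets of geometrically decreasing densities as in the hardness of unique coverage [6].

## 2. Rounding fractional solutions

In this section, $\gamma$ stands for $\gamma_0$, and $\theta=\gamma-1$. For $Y\subseteq F$, let $C_j^o(Y)$ be the cheapest way of serving $j$ from $Y$ after $c_{oj}$ has been multiplied by $\gamma$.

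**Lemma 4.** *Given $(x,y)\in P$, one can sample in expected polynomial time a nonempty set $Y\subseteq F$ such that*

*(a) $\Pr[i\in Y]\le \gamma y_i/(1+\theta y_i)$ for all $i\in F$, and*

*(b) $\sum_o x_{oj}\,\mathbb E\,C_j^o(Y)\le\gamma\sum_ix_{ij}c_{ij}$ for all $j\in D$.*

### 2.1. The procedure

Let
$$T=1.21,\qquad\lambda=e^{-T},\qquad\varphi(m)=e^{Tm}-1,\qquad\eta(m)=\frac{1-e^{-Tm}}{m}.$$
The function $\eta$ is decreasing and convex.

Define the distance between distinct locations by $d(i,t)=\min_j(c_{ij}+c_{tj})$, and let $d(i,i)=0$. Then $d(i,t)\le c_{ij}+c_{tj}$ and $c_{tj}\le c_{ij}+d(i,t)$ for all $j$.

Call $i$ *heavy* if $y_i>0.72$, and *ordinary* otherwise. Give $i$ an interval $I_i$, of length $0.28$ if $i$ is heavy and of length $y_i$ otherwise. Add a dummy location at infinite distance, with $y$-value and interval length 1. It is never opened.

List the intervals of all $t\neq i$ by increasing distance from $i$. The *ball* $B_i$ is the initial piece of length $1-y_i$ of this list.

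**Step 1.** Run a Poisson process of intensity $T$ on the intervals. Open every location whose interval receives a point.

**Step 2.** Consider each location $i$ that is not yet open.

- If $i$ is ordinary, discard it if $B_i$ contains a point, and declare it *alive* otherwise.
- If $i$ is heavy and $B_i$ contains a point, discard it with probability
$$\frac{q_i}{e^{-0.28T}(1-e^{-T(1-y_i)})},\qquad\text{where }q_i=\frac{1-y_i}{1+\theta y_i}.$$
- Open every heavy location that is not discarded.

**Step 3.** Repeat the following while some location is alive. For each alive $i$, choose $k_{ti}\in[0,1]$ for the other alive locations $t$ and the dummy. Do so greedily by distance from $i$, such that $\sum_ty_tk_{ti}=1-y_i$. The dummy and every alive $t$ *ring* at rate $y_t$. When $t$ rings, it is opened and ceases to be alive (unless it is the dummy), and every other alive $i$ is discarded with probability $k_{ti}$.

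Let $Y$ be the set of opened locations.

*Proof of Lemma 4(a).* The probability in Step 2 is at most 1, since $q_i/(1-y_i)\le0.728$ and $e^{-0.28T}\eta(1-y_i)\ge0.731$. A heavy location stays closed with probability exactly $q_i$, as required.

In Step 3, an alive location leaves at rate 1 and is opened at rate $y_i$. Thus, an ordinary location with $y_i=1-z$ stays closed with probability $e^{-Ty_i}-\lambda y_i=\lambda(\varphi(z)+z)$. We have to show that
$$H(z)=(1+\varphi(z)/z)(\gamma-\theta z)-e^T\ge0 .$$
The power series of $H$ starts with $0.00876\ldots-0.03852\ldots z+0.06752\ldots z^2$. All further coefficients are negative, and $H(1)=0$. The coefficients of $H(z)/(1-z)$ are the partial sums of those of $H$. Hence, $H(z)/(1-z)\ge0.0087-0.03z+0.037z^2>0$. □

### 2.2. The cost of a single customer

Fix $j$, and write $d_i=c_{ij}$, $u_i=x_{ij}$, and $\Gamma=\sum_ou_oC_j^o(Y)$. The *support* consists of the locations with $u_i>0$.

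The procedure depends only on $y$, and (b) is linear in $u$. So we may assume that $u$ is a vertex of its feasible region, i.e., that $0<u_i<y_i$ holds for at most one $i$. We distinguish three cases.

1. All heavy $i$ have $u_i\le0.28$, and all $i$ have $u_i\le0.45$.
2. All heavy $i$ have $u_i\le0.28$, and the largest value $u_h$ exceeds $0.45$.
3. Some heavy $h$ has $u_h>0.28$. Since $u$ is a vertex, all other heavy $i$ then have $u_i\le0.28$.

The *tracked part* of $I_i$ is its initial piece of length $u_i$. In Case 3, location $h$ has no tracked part. Let $W$ be the set of locations whose tracked part receives a point. We order the points by independent uniform arrival times.

If $i$ is open, then $\Gamma\le\bar d_i:=(1+\theta u_i)d_i$. If $t$ is open as well, we can choose between the two for each $o$, which saves
$$\Delta_{it}=u_i(\gamma d_i-d_t)^++u_t(d_i-\gamma d_t)^++(1-u_i-u_t)(d_i-d_t)^+ .$$

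For $i$ with a tracked part, let $\tilde B_i$ consist of $B_i$ and the untracked part of $I_i$. Its length is at most $1-u_i$. Call $i$ *safe* if $\tilde B_i$ receives no point. A safe location is alive or open after Step 2.

For $t\ne i$, let $m_{ti}$ be the length of the tracked part of $t$ outside $\tilde B_i$. Let $m_i=\sum_tm_{ti}$ and $\delta_i=\min\{d_t:m_{ti}>0\}$. If $m_i>0$, then any point in $\tilde B_i$ opens a location $r$ with $d_r\le2d_i+\delta_i$.

The next two lemmas analyze Step 3, conditioned on Steps 1 and 2. We split the rings of an alive location $t$ into *tracked* rings, of rate $u_t$, and *untracked* rings, of rate $y_t-u_t$.

**Lemma 5.** *Let $U$ be a set of alive or open locations with $u(U)\le s\le1$. For all numbers $a$ and $a_i$,*
$$\mathbb E\min\Big(a,\min_{i\in U\cap Y}a_i\Big)\le a-\sum_{i\in U}\frac{u_i(a-a_i)^+}{1+s-u_i}.$$

*Proof.* Let $r_i=1/(1+s-u_i)$. By integrating over thresholds, it suffices to prove $\Pr[U\cap Y\neq\emptyset]\ge\sum_Uu_ir_i$. This is clear if $U$ contains an open location.

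Otherwise, let $\Phi=\sum u_ir_i$, summed over the alive members of $U$. At the first tracked ring in $U$, stop and set $\Phi=1$. If the alive members have mass $s'\le s$, then the drift of $\Phi$ is at least
$$s'(1-\Phi)-\sum u_ir_i(1-u_i)=\sum u_i\big(1-r_i(1+s'-u_i)\big)\ge0.\qquad□$$

**Lemma 6.** *Let $V$ be the set of alive locations in the support. Suppose that numbers $v_i$ and $X_{it}\ge\max\{2d_i+d_t-v_i,\ \theta(y_t-u_t)d_t\}$ satisfy*
$$\sum_{i\in V'}u_i(\bar d_i-v_i)+\sum_{i\ne t\in V'}u_iu_tX_{it}\le0\quad\text{for all }V'\subseteq V.\tag{2}$$
*Let $b\in[0,\infty]$. Then the expected minimum of $b$ and the values $\bar d_i$ of the locations opened in Step 3 is at most $\sum_Vu_iv_i+(1-u(V))b$, where $0\cdot\infty=0$.*

*Proof.* Let $V$ and $s=u(V)$ evolve with the process, and replace $b$ by $b'=\min(b,\bar d_r)$ when $r$ opens. Let $\Phi=\sum_Vu_iv_i+(1-s)b$. At the first tracked ring, say of $t\in V$, stop and set $\Phi=\bar d_t$. These rings contribute the drift $\sum_Vu_t(\bar d_t-\Phi)$.

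Any other ring increases $\Phi$ by at most the sum of $u_i(b'-v_i)$ over the locations $i$ that it removes from $V$. Such rings remove a given $i$ at total rate
$$(1-s)+\sum_{t\in V\setminus\{i\}}u_t(1-k_{ti}).$$
For the first summand, we use $b'\le b$.

If $k_{ti}<1$, then every $r$ whose ring removes $i$ satisfies $d_r\le2d_i+d_t$. Hence $b'-v_i\le X_{it}$, apart from an excess of $\theta u_rd_r$ if $r\in V\setminus\{i\}$. Untracked rings of such an $r$ remove $i$ at rate $(y_r-u_r)k_{ri}$, so the excess contributes at most $u_rk_{ri}X_{ir}$.

Altogether, $i$ contributes at most $u_i\big((1-s)(b-v_i)+\sum_{t\in V\setminus\{i\}}u_tX_{it}\big)$. The terms with $b$ cancel, and the total drift is at most the left-hand side of (2). □

Consider Case 1 or 2, and assume that $v_i\ge\gamma d_i$ for all heavy $i$ in the support. Let $\pi_i=v_i$ if $i$ is safe, and $\pi_i=2d_i+\delta_i$ otherwise. Then
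$$\mathbb E[\Gamma\mid W=\emptyset]\le\sum_iu_i\,\mathbb E[\pi_i\mid W=\emptyset],\qquad \Pr[i\text{ is not safe}\mid W=\emptyset]\le1-e^{-Tm_i}.\tag{3}$$
The second inequality holds because the tracked parts have total length 1, so the untracked portion of $\tilde B_i$ has length at most $m_i$.

For the first inequality, let $r$ be the open location nearest to $j$ after Step 2, and apply Lemma 6 with $b=\bar d_r$ (or $b=\infty$ if nothing is open). Every $i\notin V$ in the support has $\pi_i\ge d_r$. If $r$ lies in the support, then $\pi_r\ge\gamma d_r$. Thus, $(1-u(V))b\le\sum_{i\notin V}u_i\pi_i$.

Finally, let $\beta(z)=1-Tz/\varphi(z)$. This function is increasing and at most $Tz/2$. For $0\le m\le z$ and $X,X_0\ge0$, we have
$$(1-e^{-Tm})X\le m\big(\eta(z)X+(T-\eta(z))(X-X_0)^+\big)+(z-m)\,\eta(z)\beta(z)X_0.\tag{4}$$
Indeed, by concavity, $1-e^{-Tm}-\eta(z)m$ is nonnegative and at most both $(T-\eta(z))m$ and $\eta(z)\beta(z)(z-m)$.

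We will also use the function
$$w(u)=\frac{2-\theta u}{2-u}.$$
It is increasing and convex, with $w\geq1$ and $3-w=1+\theta u+(1-u)w\ge\gamma$.

### 2.3. Case 1: no dominant location

Write $z_i=1-u_i$, $w_i=w(u_i)$, and $\eta_i=\eta(z_i)$. Choose $v_i=(3-w_i)d_i$ and $X_{it}=(w_i-1)d_i+d_t$. The left-hand side of (2) equals $\sum_{V'}u_id_iw_i(u(V')-1)\le0$, so (3) applies when $W=\emptyset$. This event has probability $\lambda$.

The first tracked point lies on $i$ with probability $(1-\lambda)u_i$, and then $\Gamma\le\bar d_i$. We subtract two kinds of savings.

- With probability $u_iu_t\,p(u_i)$, the first tracked point lies on $i$ and the first one on any other location lies on $t$. This saves $\Delta_{it}$. Here,
$$p(u)=\frac{\eta(1-u)-\eta(1)}u\ge0.3409+0.12u,$$
since the power series of $p$ has positive coefficients.
- With probability at least $\lambda\varphi(m_{ti})e^{-Tz_i}\ge\lambda Tm_{ti}e^{-Tz_i}$, we have $W=\{t\}$ and $i$ is safe. By Lemma 5, applied for each $o$, this saves $u_i\Delta_{ti}/(2-u_i-u_t)$.

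Note that $(1-\lambda)\bar d_i+\lambda v_i-\gamma d_i=z_i(\lambda w_i-\theta)d_i$. Apply (4) with $z=z_i$, $m=m_i$, $X=(w_i-1)d_i+\delta_i$, and $X_0=(w_i-1+1/\gamma)d_i/\beta(z_i)$. We obtain
$$\mathbb E\Gamma-\gamma\sum_iu_id_i\le\sum_{i\ne t}u_iu_tK_{it},$$
where
$$\begin{aligned}K_{it}={}&(\lambda w_i-\theta)d_i-p(u_i)\Delta_{it}\\&+\lambda\max\Big\{\eta_i\big(w_i-1+\tfrac1\gamma\big)d_i,\ \ \eta_iX_{it}+(T-\eta_i)(X_{it}-X_0)^+-\frac{Te^{-Tz_i}\Delta_{ti}}{2-u_i-u_t}\Big\}.\end{aligned}$$
The two terms of the maximum belong to the portions of the tracked part of $t$ inside and outside $\tilde B_i$.

We show that $K=K_{it}+K_{ti}\le0$. Let $d_i\le d_t$, and write $u=u_i$ and $u'=u_t$. The function $K$ is homogeneous in $(d_i,d_t)$, and it is convex on each of the cones $d_t\le\gamma d_i$ and $d_t\ge\gamma d_i$. Hence, three points have to be checked. At the first two, both maxima are attained by their second terms, because $Te^{-Tz}\le\eta(z)$.

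Let $U(u)=\lambda w(u)(1+\eta(1-u))-\theta$. This function is increasing and convex, and $U(u)\le-0.0139+0.294u$ on $[0,0.45]$.

*The point $(1,1)$.* We have
$$\frac{e^{-T(1-u')}}{2-u-u'}\ge\frac\lambda{2-u}+0.855\lambda u'.$$
Therefore, $K\le Q(u)+Q(u')-0.095uu'$, where
$$Q(u)=(\lambda w(u)-\theta)(1+\eta(1-u))+\theta(1-\lambda)-\frac{\lambda^2T\theta u}{2-u}.$$
On $[0,0.45]$, we have $Q''\ge0.74/(2-u)^3-0.224\cdot0.37>0$. Since $Q(0)\le-0.0139$ and $Q(0.45)\le0.0073$, we get
$$K\le-0.0278+0.0472(u+u')-0.095uu'<0.$$

*The point $(1,\gamma)$.* Here $\Delta_{it}=0$ and $\Delta_{ti}=\theta(1-u+\gamma u')$. Let $R(u)=\lambda Te^{-T(1-u)}/(2-u)$. Then
$$K\le\big[U(u)+\lambda\theta\eta_i+\xi\big]+\big[\gamma U(u')-\lambda\theta\eta_t\big]-(p(u')+R(u))\Delta_{ti},$$
where $\xi=\lambda(T-\eta_i)(X_{it}-X_0)^+$. We have $\xi\le0.026$, and $\xi=0$ for $u\ge0.2$. The second bracket is at most $-0.1302+0.395u'$. Both $R(u)$ and $(1-u)R(u)$ increase on $[0,0.45]$, which gives the following bounds.

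| range | first bracket at most | $(p(u')+R(u))\Delta_{ti}$ at least |
|---|---|---|
| $0\le u\le0.4$ | $0.2336$ | $0.1340+0.350u'$ |
| $0.4\le u\le0.45$ | $0.2558$ | $0.1318+0.391u'$ |

In both ranges, $K<0$ for all $u'\le0.45$.

*The point $(0,1)$.* Here $\Delta_{ti}=1+\theta u'$, and
$$K\le\lambda T+U(u')-\lambda(1-1/\gamma)\eta_t-p(u')(1+\theta u')\le-0.065+0.117u'<0.$$

### 2.4. Case 2: a dominant ordinary location

The following notation serves Cases 2 and 3. Write $x=u_h$, $n=1-x$, $\kappa=1+\theta x$, and $\eta=\eta(n)$. If $n=0$, then $h$ is open and there is nothing to prove. All our bounds are homogeneous and continuous in the service costs, so we assume $d_h=1$.

Call the other locations of the support *minor*. For a minor $l$, write $u=u_l$, $d=d_l$, $\Delta^-=\Delta_{hl}$, $\Delta^+=\Delta_{lh}$, and $X(d)=2+d-\kappa$.

| $d$ | $0$ | $1/\gamma$ | $1$ | $\gamma$ |
|---|---|---|---|---|
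| $\Delta^-$ | $\kappa$ | $\kappa-(1+\theta u)/\gamma$ | $\theta x$ | $0$ |
| $\Delta^+$ | $0$ | $0$ | $\theta u$ | $\theta(n+\gamma u)$ |

Both quantities are linear between these four points. Beyond $\gamma$, we have $\Delta^-=0$, and $\Delta^+$ has slope $1+\theta u$.

With probability $\eta u_l$, the first tracked point on a minor location lies on $l$. In that case,
$$\Gamma\le\kappa-\Delta^-+\mathbf 1[h\notin Y]\,\Delta^+.\tag{5}$$

We will bound $\mathbb E\Gamma-\gamma\sum_iu_id_i$ by an integral over the tracked parts of the minor locations. The integrand is a function $f_{\rm in}(d)$ inside $B_h$ and a function $f_{\rm out}(d)$ outside $B_h$. Both are convex between the four points above and beyond $\gamma$. So it suffices to check that they are nonpositive at these points and have negative slope beyond $\gamma$. We use $\kappa-\gamma x=n$ to distribute the constant terms over the minor locations.

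In Case 2, we have $0.45\le x\le0.72$ and $u\le\min(n,1/2)$. If the point in (5) lies outside $B_h$, then $h\notin Y$ has probability at most $q:=e^{-Tx}-\lambda x$. If it lies inside, this probability is at most $e^{-Tx}=q+\lambda x$.

For $W=\emptyset$, let $\zeta=x(3-\kappa)/(1+x)\le0.681$, and choose
$$v_h=\kappa,\qquad v_l=(3-w(u))d+\zeta,$$
$$X_{hl}=X(d),\qquad X_{lh}=G:=(w(u)-1)d+1-\zeta,\qquad X_{ll'}=(w(u)-1)d+d_{l'}.$$
These satisfy the hypotheses of Lemma 6. Indeed, $1-\zeta\ge\theta(y_h-x)$. In (2), the terms with the $d_l$ are as in Case 1. The constant terms cancel by the choice of $\zeta$ if $h\in V'$, and they are negative otherwise. We bound the term of $h$ in (3) by (4) with $z=n$ and $X_0=X(\gamma)$.

For a minor $l$, we combine its term $\lambda\,\mathbb E[\pi_l\mid W=\emptyset]$ in (3) with the saving that Lemma 5 gives when $W=\{h\}$.

- If $m_{hl}>0$, then $\delta_l\le1$, and the combination is at most
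$$\lambda(2d+1)-\lambda e^{-Tm_l}\Big(G+\frac{\varphi(m_{hl})\Delta^-}{1+n-u}\Big).$$
Replace $m_l$ by its upper bound $n-u+m_{hl}$. The result is monotone in $m_{hl}\in[0,x]$.
- If $m_{hl}=0$, then $m_l\le n-u$, and we use $\delta_l\le\frac54+(\delta_l-\frac54)^+$. The last summand costs at most $\lambda T\sum_tu_t(d_t-\frac54)^+$, summed over the minor $t\ne l$. We charge it to those $t$.

Apart from this charge, the combination is at most $\lambda(2d+1)-\min(\Sigma_1,\Sigma_2)$ in both cases, where
$$\Sigma_1=\lambda e^{-T(n-u)}\Big(e^{-Tx}G+\frac{(1-e^{-Tx})\Delta^-}{1+n-u}\Big),\qquad\Sigma_2=\lambda\Big(e^{-T(n-u)}\big(G+\tfrac14\big)-\tfrac14\Big).$$
Summing up, we obtain
$$\begin{aligned}M&=1-\gamma d-\eta\Delta^-+\eta q\Delta^++\lambda\big(x\eta X(d)+2d+1-\kappa\big),\\ f&=M-\min(\Sigma_1,\Sigma_2)+\lambda T(n-u)(d-\tfrac54)^+,\\ f_{\rm out}&=f+\lambda x(T-\eta)(d-\gamma)^+,\\ f_{\rm in}&=f+\lambda x\eta\big(\Delta^++\beta(n)X(\gamma)-X(d)\big).\end{aligned}$$

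Beyond $\gamma$, the slopes of $f_{\rm out}$ and $f_{\rm in}$ are at most
$$-\gamma+0.395\cdot1.261+\lambda(2+T)<0\quad\text{and}\quad-\gamma+0.513\cdot1.261+\lambda(2+Tn)<0,$$
respectively. For $d\le\gamma$, we have $\Delta^+\le d$ and $\beta(n)X(\gamma)\le X(0)$, so $f_{\rm in}\le f_{\rm out}=f$.

It remains to check $f$ at the four points. Since $\partial\zeta/\partial x\le0.678<T(G+\frac14)$, the function $\Sigma_2$ increases with $x$. In particular, $\Sigma_2\ge\lambda(0.36e^{Tu}-\frac14)>0$.

*The point $d=0$.* Here $M=1-\lambda\theta x-\eta(\kappa-\lambda x(2-\kappa))$. This decreases with $x$ and is below $-0.07$ at $x=0.45$.

*The points $d=1/\gamma$ and $d=1$.* We first reduce to $x=0.45$. As functions of $x$, we have $\eta\geq0.883$, $\eta'\ge0.475$, $(x\eta)'\le1.45$, and $(\eta q)'\le0$. For $d=1$,
$$M=(\lambda(3-\kappa)-\theta)(1+x\eta)+\eta q\theta u,$$
which gives $\partial M/\partial x\le-0.2$. For $d=1/\gamma$,
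$$\partial M/\partial x\le-0.475\cdot0.405-0.46+\lambda(1.45\cdot1.423-0.728)<-0.2.$$
Moreover, $\partial\Sigma_1/\partial x\ge-0.678\lambda e^{-T/2}>-0.12$. Thus, $f$ decreases with $x$.

At $x=0.45$, the functions $\Sigma_1$ and $\Sigma_2$ are convex in $u$, as they are built from products of positive, increasing, convex functions. We bound them by tangents.

| $d$ | $M$ at most | $\Sigma_1$ at least | $\Sigma_2$ at least | tangents at $u=$ |
|---|---|---|---|---|
| $1/\gamma$ | $-0.0193+0.3029u$ | $0.0285+0.2153u$ | $0.0011+0.296u$ | $0.5$ and $0.4$ |
| $1$ | $0.0071+0.2055u$ | $0.0245+0.198u$ | $0.033+0.166u$ | $0.4$ and $0$ |

Hence $f<0$ for $0\le u\le1/2$.

*The point $d=\gamma$.* Here $\Sigma_1\ge\lambda^2e^{Tu}(0.319+\gamma(w(u)-1))$. Its tangent at $u=1/4$ and the bound on $\Sigma_2$ give $\min(\Sigma_1,\Sigma_2)\ge0.021+0.118u$. The remaining part of $f$ equals
$$1-\gamma^2+\lambda\big(2x\eta+\theta\varphi(n)+\theta n+\gamma+1\big)+\gamma\theta\eta qu+\lambda T(\gamma-\tfrac54)(n-u).$$
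This is linear in $u$, and it is convex in $x$ both for $u=0$ and for $u=n$. At $(x,u)=(0.45,0)$, $(0.45,0.55)$, $(0.72,0)$, and $(0.72,0.28)$, it is at most $-0.039$, $0.079$, $0.012$, and $0.031$, respectively. Each value is below $0.021+0.118u$.

### 2.5. Case 3: a dominant heavy location

Let $z=1-y_h\le\min(n,0.28)$, $q=q_h$, and $\omega=q/(1-e^{-Tz})\le0.713$. (If $z=0$, set $\omega=0$ and omit all terms with the factor $q$.) Given all points outside $I_h$, location $h$ stays closed with probability $\omega$ if $B_h$ contains a point, and it is open otherwise. So the indicator in (5) has expectation at most $\omega$ if the point lies inside $B_h$, and at most $q$ if it lies outside.

The event $W=\emptyset$ has probability $e^{-Tn}$. We split $\Gamma$ into two parts: the cost $\Gamma'$ that would arise if $h$ were open, and the surcharge $\Gamma-\Gamma'$.

*The cost $\Gamma'$.* Each minor location is safe with probability at least $\lambda$. So Lemma 5 gives
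$$\mathbb E[\Gamma'\mid W=\emptyset]\le\kappa-\frac{\lambda}{1+n}\sum_lu_l\Delta^-.$$

For $x\le0.4$, we need a second bound. Since $u$ is a vertex and $x<y_h$, all minor locations are ordinary and have $u_l=y_l$. The untracked portion of $B_l$ thus has length $x+m_l$. Split it into a piece of length $x$ that contains $B_l\cap I_h$ and a piece of length $m_l$.

Apply Lemma 6 with $v_l=2d_l$, $X_{lt}=d_t$, and $b$ the minimum of $\kappa$ and the values $\bar d_r$ of the open locations. If the first piece is hit, we use $b\le\kappa$. If only the second is hit, we use $b\le2d_l+\delta_l$. Since $(1-e^{-Tm_l})\delta_l\le T\sum_tu_td_t$, summed over the minor $t\ne l$, we get
$$\mathbb E[\Gamma'\mid W=\emptyset]\le\kappa+e^{-Tx}\sum_lu_l\big((2+T(n-u_l))d_l-\kappa\big).$$
We average the two bounds with weights $1-\rho$ and $\rho$, where $\rho=0.4$ for $x\le0.4$ and $\rho=0$ otherwise.

*The surcharge.* Let $a$ be the tracked length inside $B_h$, and let $m=n-a$. The probability that $W=\emptyset$ and $h\notin Y$ is $qe^{-Tn}J$, where $J=1-\varphi(a)/\varphi(z)$. We have
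$$J\le\frac mn+a\Big(\frac1n-\frac T{\varphi(z)}\Big)^+\qquad\text{and}\qquad J\le\frac{T}{\eta(z)}\cdot\frac mn\le1.18\,\frac mn .$$

In this event, a point of $B_h$ opens a location $r$. Its service cost satisfies $d_r\le2+d_t$ for every minor $t$ whose tracked part is not contained in $B_h$. So the surcharge is at most $X(d_t)+\theta u_rd_r$. If $u_r>0$, then the whole tracked part of $r$ lies inside $B_h$, and we charge $\theta u_rd_r$ to it.

We use the first bound on $J$ for $\min(X(d_t),X(\gamma))$ and the second for $(d_t-\gamma)^+$. With
$$g=\frac{\lambda e^{-Tn}}{1+n},\qquad B=\frac{qe^{-Tn}}n,\qquad\chi=qe^{-Tn}\Big(\frac1n-\frac T{\varphi(z)}\Big)^+X(\gamma),$$
we obtain
$$\begin{aligned}f_0&=1-\gamma d-(\eta+(1-\rho)g)\Delta^-+\rho\lambda\big((2+T(n-u))d-\kappa\big),\\ f_{\rm out}&=f_0+\eta q\Delta^++B\big(X(d)+0.18(d-\gamma)^+\big),\\ f_{\rm in}&=f_0+\eta\omega\Delta^++qe^{-Tn}\theta d+\chi.\end{aligned}$$

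The following bounds hold throughout:
$$q\le0.2036,\quad qe^{-Tn}\le0.146,\quad B\le0.73,\quad\eta u\le\eta n\le0.582,\quad\eta(1+\theta u)\le1.52.$$
Also, $\chi=0$ for $x\le2/3$, and $\chi\le0.2$ in general. Beyond $\gamma$, the two slopes are at most $-\gamma+0.31+0.862+0.343$ and $-\gamma+1.084+0.077+0.343$. Both are negative.

*The function $f_{\rm in}$.* At most one of $\rho$ and $\chi$ is nonzero. Hence,
$$f_{\rm in}(1)\le-\theta+0.217+0.077+0.21<0,\qquad f_{\rm in}(\gamma)\le1-\gamma^2+0.546+0.116+0.39<0.$$
Now let $d\in\{0,1/\gamma\}$. If $x\le2/3$, then $f_{\rm in}\le f_{\rm out}$. If $x>2/3$, then $\eta+g\ge1.14$, and $f_{\rm in}<0$ follows from $\kappa\ge1.34$ and $\Delta^-\ge0.864x$.

*The function $f_{\rm out}$ for $x\le0.4$.* Let $\delta=x-0.28$. By convexity, $\eta+0.6g\ge0.8512+0.496\delta$ and $B\le0.1184+0.383\delta$. At $d=1/\gamma$, the function increases with $u$, so we may take $u=n$ there. We get
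$$\begin{aligned}f_{\rm out}(0)&\le1-(1.112+1.07\delta)+(0.102+0.33\delta)<0,\\ f_{\rm out}(1/\gamma)&\le-(0.2059+0.85\delta)+(0.179+0.58\delta)+0.0202<0,\\ f_{\rm out}(1)&\le-\theta-0.124+0.062+0.31+0.21<0,\\ f_{\rm out}(\gamma)&\le1-\gamma^2+0.156+0.4+0.39<0.\end{aligned}$$

*The function $f_{\rm out}$ for $0.4<x\le0.72$.* Let $\delta=x-0.4$. Then $\eta+g\ge0.9504+0.62\delta$. After replacing $q$ by $0.2036$, the term $BX(d)$ is convex in $x$, and we bound it by its chord. We get
$$\begin{aligned}f_{\rm out}(0)&\le1-(1.148+1.24\delta)+(0.13+0.61\delta)<0,\\ f_{\rm out}(1/\gamma)&\le-(0.328+1.035\delta+0.535\delta^2)+(0.238+1.333\delta)<0,\\ f_{\rm out}(1)&\le-\theta-(0.198+0.624\delta)+0.055+(0.295+1.712\delta)<0,\\ f_{\rm out}(\gamma)&\le1-\gamma^2+0.139+1.113<0.\end{aligned}$$

*The function $f_{\rm out}$ for $x>0.72$.* Now $q\le n/\kappa$ with $\kappa=\gamma-\theta n$. Also, $\eta\ge1.026$, $\eta+g\ge1.19$, and $e^{-Tn}=1-\eta n\le x$. Hence,
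$$\begin{aligned}f_{\rm out}(0)&\le1-1.19\cdot1.375+0.455<0,\\ f_{\rm out}(1/\gamma)&\le(-1.19\cdot0.864+0.933)\,x<0,\\ \kappa f_{\rm out}(1)&\le0.686+0.794n-\eta(0.793+0.413n)<0.\end{aligned}$$
The last point is the tight one. By $\gamma^2-1=2/\gamma$, the constant terms cancel, and
$$\kappa f_{\rm out}(\gamma)\le n\big(2\theta/\gamma+\theta-\eta(2-\gamma\theta n)\big)\le n(1.207-1.026\cdot1.777)\le0.$$

This proves (b). Since $\mathbb E\Gamma$ is finite, $Y$ is nonempty almost surely, and the proof of Lemma 4 is complete. □

## 3. The optimum can be found for $\gamma>\gamma_0$

We now turn Lemma 4 into an exact algorithm. For nonempty $Y\subseteq F$, define the following affine function of $z=(x,y)$:
$$\Psi(Y;z)=\sum_{i\in Y}f_i(1+\theta y_i)+\sum_{j,o}x_{oj}C_j^o(Y)-\gamma_0\Big(\sum_if_iy_i+\sum_{i,j}c_{ij}x_{ij}\Big).$$
Here, $\theta$ and $C_j^o$ still refer to $\gamma_0$. If $Y$ is rounded from $z$, then $\mathbb E\Psi(Y;z)\le0$ by Lemma 4.

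Say that $Y$ *votes for* a location $i$ if $i\in Y$. It votes for a pair $(i,j)$ if $i$ is a nearest member of $Y$ to $j$. A vote for or against an element is *wrong* if it disagrees with $Z^\star$.

**Lemma 7.** *Let the instance be $\gamma$-perturbation resilient, let $z^\star$ be the incidence vector of $Z^\star$, and let $\varepsilon=1-\gamma_0/\gamma>0$. Then $\Psi(Y;z^\star)\ge0$. If the vote of $Y$ on an element $e$ is wrong, then $\Psi(Y;z^\star)\ge\varepsilon\,c(\{e\})$.*

*Proof.* Multiply the costs of $Z^\star$ by $\gamma_0$. Let $Z$ open $Y$ and assign the customers optimally for these costs. Then
$$\Psi(Y;z^\star)=c(Z\setminus Z^\star)-\gamma_0\,c(Z^\star\setminus Z).$$
By (1), this is at least $\varepsilon\max\{c(Z\setminus Z^\star),c(Z^\star\setminus Z)\}$. If the vote on $e$ is wrong, ties can be broken so that $e$ lies in exactly one of $Z$ and $Z^\star$. □

*Proof of Theorem 2.* We fix the coordinates of $z^\star$ one at a time. Whenever a pair $(i,j)$ is fixed to 1, we also fix $i$ to 1 and the other pairs of $j$ to 0. Assume that all decisions so far are correct, and let $P'$ be the corresponding face of $P$. Let $e$ be a most expensive free element, and let $M$ be its cost.

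If no element is free or $M=0$, we open all locations not fixed to 0 and serve each customer from one of them by a pair not fixed to 0. This solution is optimal, and we stop.

Otherwise, we compute points $z_1,\dots,z_N\in P'$, starting anywhere. We round $z_t$ to a set $Y_t$. It contains all locations fixed to 1.

Suppose that a customer $j$ with no pair fixed to 1 has distance more than $2\gamma_0M$ from $Y_t$. Then we add a free location $i$ for which $(i,j)$ is free. One exists, namely $\sigma^\star(j)$. This only decreases $\Psi(Y_t;\cdot)$ on $P'$. After these repairs, every free coordinate of the gradient of $\Psi(Y_t;\cdot)$ is at most $5M$ in absolute value.

We obtain $z_{t+1}$ by a projected gradient ascent step on $P'$. For linear rewards with gradients of norm at most $G$ on a convex set of diameter at most $R$, step size $R/(G\sqrt N)$ gives regret at most $RG\sqrt N$ [20]. Hence,
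$$\frac1N\sum_t\big(\Psi(Y_t;z^\star)-\Psi(Y_t;z_t)\big)\le\frac{5M|E|}{\sqrt N}.$$
Take expectations and apply Lemmas 4 and 7. For uniformly random $t$, the vote of $Y_t$ on $e$ is wrong with probability at most $5|E|/(\varepsilon\sqrt N)$. We take $N=\lceil(20|E|^2/\varepsilon)^2\rceil$ and fix $e$ according to this vote.

There are at most $|E|$ rounds, so all decisions are correct with probability at least $3/4$. Working with polynomially many bits of precision and cutting off the sampling after polynomially many steps lowers this probability only negligibly. □

## 4. The optimum is hard to find for $\gamma<\gamma_0$

By Valiant and Vazirani [19], it suffices to find the satisfying assignment of a 3-CNF formula that has exactly one. We first encode this assignment so that no other solution is even locally consistent. Then we build the instance of the FLP. All $o(1)$ terms refer to a growing number $n=2^m$ of variables.

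**Theorem 8** (Harsha et al. [11, Theorem 1.5]). *There is a constant $\tau>0$ with the following property. Let $\varepsilon>\varepsilon_0>(d/q)^\tau$ and $g:\mathbb F_q^k\to\mathbb F_q$. Assign a polynomial of degree at most $d$ to each line. If it agrees with $g$ with probability at least $\varepsilon$ at a random point of a random line, then some polynomial of degree at most $d$ agrees with $g$ on at least an $\varepsilon-\varepsilon_0$ fraction of $\mathbb F_q^k$.*

### 4.1. Encoding the assignment

Let $r=3m+3$, $d=5r$, and $J=5r+6$. Let $\mathbb F$ be a field of characteristic 2 and size $q=\Theta((dJ)^2)$.

Write $u\in\mathbb F^r$ as $(a,b,c,\beta_1,\beta_2,\beta_3)$ with $a,b,c\in\mathbb F^m$. Let $\psi$ be the multilinear polynomial that indicates, on the Boolean cube, whether the clause "variable $a$ is $\beta_1$, or $b$ is $\beta_2$, or $c$ is $\beta_3$" is present. We include the tautologies $(a,a,a,0,1,1)$ among the clauses.

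Fix distinct $\tau_{-1},\dots,\tau_r\in\mathbb F$, with Lagrange polynomials $L_i$. For $W:\mathbb F^{r+1}\to\mathbb F$, write $W_i(u)=W(\tau_i,u)$ and $\alpha(a)=W_{-1}(a,0)$. Let
$$(M_ig)(u)=(1-u_i)\,g(u|_{u_i=0})+u_i\,g(u|_{u_i=1}).$$
Consider the following identities, for $1\le i\le r$:
$$W(\tau,u)=\sum_kL_k(\tau)W_k(u),\qquad W_{-1}(u)=\alpha(a),\qquad W_{-1}=M_iW_{-1},$$
$$W_0(u)=\psi(u)(\alpha(a)-\beta_1)(\alpha(b)-\beta_2)(\alpha(c)-\beta_3),\qquad W_i=M_iW_{i-1},\qquad W_r=0.$$
They force $\alpha$ to be multilinear and $W_0$ to vanish on the cube. So $\alpha$ extends the satisfying assignment, and it determines everything else. Hence, there is exactly one solution $W^\star$, and it has degree at most $d$.

Any other polynomial of degree at most $d$ satisfies the identities at no more than a $4d/q$ fraction of the points $\xi=(\tau,u)$. Checking the identities at $\xi$ reads $J$ values of $W$.

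Fix $J$ nodes in $\mathbb F$, and let $Z(s)$ be the monic polynomial with these roots. Let $c_\xi(s)$ be the curve of degree less than $J$ that visits the $J$ points read for $\xi$ at the nodes. A *surface* is a triple $S=(\xi,w,v)\in\Omega=(\mathbb F^{r+1})^3$, with the parametrization
$$S(s,t)=c_\xi(s)+Z(s)w+tv.$$

A *label* of $S$ is a polynomial $\ell(s,t)$ of total degree at most $dJ$ and degree at most $d$ in $t$, whose values at the nodes (with $t=0$) satisfy the identities at $\xi$. The label $W^\star\circ S$ is called *planted*.

Let $\Pi$ be the set of *positions* $p=(s,t)$ for which $s$ is not a node. Distinct labels of a surface agree on an $o(1)$ fraction of $\Pi$. For fixed $p\in\Pi$ and random $S$, the point $S(p)$ is uniform. So every point $x$ has the same number $N=|\Omega||\Pi|/q^{r+1}$ of *incidences* $(S,p)$ with $S(p)=x$.

**Lemma 9.** *(a) Choose a non-planted label $\ell_S$ for some of the surfaces, and let $g:\mathbb F^{r+1}\to\mathbb F$. For random $S$ and $p\in\Pi$, the probability that $\ell_S$ is defined and $\ell_S(p)=g(S(p))$ is $o(1)$, uniformly in these choices.*

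*(b) Take a $\nu$ fraction of the surfaces, and let $\nu_x$ be the fraction of the incidences of $x$ that they account for. Then $\mathbb E_x\nu_x^2\le\nu^2+\nu/q$.*

*Proof.* (a) Fix $\varepsilon>0$. At most $O(1/\varepsilon)$ polynomials of degree at most $d$ agree with $g$ on an $\varepsilon/4$ fraction of the points, because any two of them agree on an $o(1)$ fraction. Wherever $g$ agrees with one of them, replace its value by $x_1^{d+1}$.

The new function has agreement less than $\varepsilon/2$ with every polynomial of degree at most $d$. For random $S$ and $s$, the line $t\mapsto S(s,t)$ is uniform, apart from the negligible event $v=0$. By Theorem 8, the labels agree with the new function with probability at most $\varepsilon+o(1)$.

All remaining agreement with $g$ is agreement with one of the listed polynomials $W$. If $\ell_S\ne W\circ S$, it has probability $o(1)$. If $\ell_S=W\circ S$, then $W\ne W^\star$ satisfies the identities at $\xi$, which also has probability $o(1)$. Since $\varepsilon$ was arbitrary, the claim follows.

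(b) The points $S(s,t)$ and $S(s',t')$ are independent unless $Z(s)t'=Z(s')t$, which holds for a $1/q$ fraction of the pairs of positions. So averaging over surfaces shrinks the squared norm of a mean-zero function on points by a factor of at least $q$. Passing to the adjoint operator gives $\operatorname{Var}_x\nu_x\le\nu/q$. □

### 4.2. The instance

Choose a rational $\rho\in(\gamma,\gamma_0)$. Since $\rho(\gamma^2-1)<2$, there are rationals $A$ and $\delta\in(0,1]$ with
$$\gamma\rho+\delta\le A\qquad\text{and}\qquad\gamma A+\delta\le2+\rho .$$
Let $\varepsilon=\delta/4$ and $C=5+64/\varepsilon^2$, and fix an integer $K>\gamma C/\delta$. Let $U=|\Pi|q^2$.

- **Hubs.** For every point $x$, every *scale* $k\in\{1,\dots,K\}$, and every $(\mu,\mu')\in\mathbb F^2$, create $2^k$ facilities of cost $(A-1)N$. Their *value set* consists of all $a\in\mathbb F$ for which the first $k$ bits of $\mu a+\mu'$ are zero. For random $(\mu,\mu')$, the values belong to this set pairwise independently, each with probability $2^{-k}$.
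- **Label facilities.** For every surface $S$ and every label $\ell$ of $S$, create a facility of cost $CU$.
- **Customers.** Every hub at $x$ has $N$ customers of its own, one for each incidence $(S,p)$ of $x$.

A customer has service cost 1 to its hub. It is *adjacent* to the label facilities $(S,\ell)$ of its surface for which $\ell(p)$ lies in the value set of its hub, and it has service cost $\rho$ to them. All other service costs are $2+\rho$.

The costs are metric, because each customer has only one service cost below $\rho$. The instance can be built in time $2^{\mathrm{polylog}\,n}$. Every label facility is adjacent to exactly $U$ customers of each scale.

Call a hub at $x$ *marked* if its value set contains $W^\star(x)$. Let $Z^\star$ open the planted label facilities and the unmarked hubs. Each customer of a marked hub is adjacent to exactly one planted facility, which serves it. The customers of an unmarked hub are adjacent to none, and their hub serves them.

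The next lemma is the reason for using many scales. A planted facility serves customers at all $K$ scales, while a wrong one is useful only at a bounded number of them.

**Lemma 10.** *Let $Q$ be a set of non-planted label facilities. Call an unmarked hub bad if more than an $\varepsilon$ fraction of its customers are adjacent to $Q$. For sufficiently large $n$, the bad hubs have at most $32U|Q|/\varepsilon^2$ customers in total.*

*Proof.* Let $t_S$ be the number of members of $Q$ on the surface $S$. Call $S$ *crowded* at scale $k$ if $t_S>\varepsilon2^k/4$.

First consider the hubs for which more than an $\varepsilon/2$ fraction of the customers lie on crowded surfaces. A surface has $2^kU$ customers of scale $k$. So these hubs have at most
$$\frac2\varepsilon\sum_S\ \sum_{k:\,2^k<4t_S/\varepsilon}2^kU\le\frac{16U|Q|}{\varepsilon^2}$$
customers.

Now fix a scale $k$. For $a\ne W^\star(x)$, let $\pi_x(a)$ be the fraction of the incidences $(S,p)$ of $x$ for which $S$ is not crowded and some member of $Q$ on $S$ has value $a$ at $p$. For every remaining bad hub at $x$, the sum of $\pi_x(a)$ over its value set exceeds $\varepsilon/2$.

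For random $(\mu,\mu')$, this sum has mean at most $\varepsilon/4$ and variance at most $2^{-k}\sum_a\pi_x(a)^2$. By Chebyshev's inequality, the remaining bad hubs of scale $k$ have at most $16|\Omega|U\Lambda/\varepsilon^2$ customers, where $\Lambda=\mathbb E_x\sum_a\pi_x(a)^2$.

Let $\nu\le|Q|/|\Omega|$ be the fraction of surfaces with $t_S>0$, and let $L=2^K$. It remains to show $\Lambda\le\nu/K$.

- If $\nu\le1/(2KL)$, then Lemma 9(b) gives $\Lambda\le L(\nu^2+\nu/q)\le\nu/K$.
- Otherwise, let $g(x)$ maximize $\pi_x$. Lemma 9(a), applied to each of the at most $L$ labels per surface, gives $\Lambda\le L\,\mathbb E_x\pi_x(g(x))\le L^2\cdot o(1)\le\nu/K$. □

*Proof of Theorem 3.* We show that the instance is $\gamma$-perturbation resilient. Multiply the costs of $Z^\star$ by $\gamma$, and consider any other solution. Let $Q$ be the set of non-planted label facilities that it opens, and let $Q'$ be the set of planted ones that it closes. We compare the two solutions hub by hub, together with the customers of each hub.

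- *An unmarked hub.* Here $Z^\star$ pays $\gamma AN$. If the hub stays open, nothing is saved, since $\rho>\gamma$. If it is closed and not bad, the cost increases by at least $(2+\rho-2\varepsilon-\gamma A)N\ge\delta N/2$. If it is bad, at most $2N$ is saved.
- *A marked hub.* Here $Z^\star$ pays $\gamma\rho N$. If the hub is opened, the cost increases by at least $\delta N$. Otherwise, a customer adjacent to $Q$ saves at most $(\gamma-1)\rho<1$. Any other customer saves nothing, and pays at least $\delta$ more if its planted facility is in $Q'$. In both cases, the increase is at least $\delta$ per customer whose planted facility is in $Q'$, minus 2 per customer adjacent to $Q$.

A planted facility serves $KU$ customers. A non-planted facility is adjacent to at most $U\big(\sum_k2^{-k}+K\cdot o(1)\big)\le2U$ customers of marked hubs. By Lemma 10, the total increase is at least
$$\Big(C-4-\frac{64}{\varepsilon^2}\Big)U|Q|+(\delta K-\gamma C)\,U|Q'|.$$
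This is positive unless $Q=Q'=\emptyset$. In that case, opening or closing any hub strictly increases the cost, and so does reassigning any customer. Thus, (1) holds.

The label facilities of the optimal solution reveal $W^\star$, and hence the satisfying assignment. We run the hypothetical algorithm on the constructed instance and verify the assignment that it yields. Together with [19], this gives $\mathrm{NP}\subseteq\mathrm{RTime}(2^{\mathrm{polylog}\,n})$. □
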